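# Exponential Average Running Time of Dantzig's Self-Dual Parametric Algorithm on Gaussian Linear Programs with Suitably Unequal Variances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lexicographic version of Dantzig's self-dual algorithm takes a quadratic expected number of pivots under every nondegenerate sign-invariant distribution of linear programs. We prove that the algorithm as Dantzig and Smale used it has no polynomial bound of this kind. Let the costs and right-hand sides be standard normal, and let the entries of the $m\times n$ matrix be independent centered normal variables. For suitable, widely differing variances, the expected number of pivots is exponential in $\min(m,n)$. The same holds for every rule that chooses the covering vector without looking at the matrix and has no tie at the first pivot, the variances being chosen after the rule. We also show that every fully nondegenerate program with an optimal solution has a covering vector, depending on the matrix, that needs at most $\min(m,n)$ pivots.

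## 1. Introduction

The self-dual parametric algorithm of Dantzig (1963) treats the linear program

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax\ge b,\quad x\ge 0, \tag{1.1}$$

where $A\in\Re^{m\times n}$. It replaces $b$ by $b-\theta f$ and $c$ by $c+\theta d$, and follows the optimal basis as $\theta$ falls to zero. The pair $(f,d)$ is the *covering vector*. Lustig (1987) proved that each pivot of this algorithm corresponds to two pivots of Lemke's (1965) algorithm on the optimality conditions of (1.1). The average-case analyses of Lemke's algorithm are therefore analyses of Dantzig's. Our question is whether the assumptions behind those analyses suffice to make the algorithm fast. Throughout, $\nu=\min(m,n)$.

Smale (1983) took $f$ and $d$ to be vectors of ones. He showed that for Gaussian data and fixed $m$, the expected number of pivots grows more slowly than any positive power of $n$. Arguments of this kind rest mainly on symmetry under permutations (Blair, 1986). Megiddo (1986a) obtained a bound that depends only on $\nu$ but is exponentially large. Dadush and Huiberts (2018) record it as the best known for the standard method.

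Adler and Megiddo (1985), Todd (1986), and Adler, Karp and Shamir (1987) obtained the bound $O(\nu^2)$. Apart from nondegeneracy they assume only *sign invariance*: the law of the data is unchanged when a row of $(A,b)$, or a column of $A$ together with its cost, is negated. Their covering vector, however, is $(1,\epsilon,\epsilon^2,\dots)$ with $\epsilon$ infinitesimal. As far as we know, it has remained undecided whether sign invariance gives a polynomial bound for the vector of ones, or for any other real covering vector chosen in advance.

We show that it does not, even for independent Gaussian data. Our model is Smale's Gaussian model, except that the entries of $A$ have unequal variances. For large $\nu$, Theorem 1 gives three choices of the variances, with the following effects.

- The expected number of pivots is at least $2^{\nu/2000}$.
- The number of pivots is at least $2^{\nu/(\log_2\nu)^3}$ with probability tending to one.
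- For $m=n$, the number of pivots is at least $2^{n^{1/3}}$ on almost all programs that have an optimal solution.

On each of these distributions the lexicographic algorithm takes $O(\nu^2)$ pivots on average. The variances span a very large range, and we claim nothing about equal variances.

Earlier lower bounds are of other kinds. Murty (1980), Goldfarb (1983) and Black (2024) construct individual parametric programs with long paths, and their constructions prescribe the signs of the data. Megiddo (1986b) showed that for a general random complementarity problem, a ray from the vector of ones meets exponentially many complementary cones on average. His matrices do not come from linear programs, and Lemke's path need not visit those cones. Our construction composes a folding map with itself, an idea familiar from Murty's and Goldfarb's examples and from Telgarsky (2016). The new point is that the folds survive independent random signs and magnitudes in every entry.

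We fix the algorithm and the model in Section 2 and prove the lower bound in Section 3. Section 4 shows that it is essential that the covering vector not depend on $A$. Section 5 works through one fold numerically.

## 2. The Algorithm and the Model

Put $\beta=\theta f-b$ and $\gamma=c+\theta d$. We allow any $f,d\ge0$ for which $(\beta,\gamma)>0$ when $\theta$ is large. The parametric program and its dual are

$$\text{minimize } \gamma^Tx \quad\text{subject to}\quad u=Ax+\beta\ge0,\quad x\ge0, \tag{2.1}$$

$$\text{minimize } \beta^Ty \quad\text{subject to}\quad v=-A^Ty+\gamma\ge0,\quad y\ge0. \tag{2.2}$$

For large $\theta$ the slack basis is optimal. The algorithm lowers $\theta$ until a basic primal or dual variable reaches zero, makes a dual or primal simplex pivot accordingly, and repeats. The lower bound uses only two facts, which hold however ties are broken.

(I) The algorithm holds an optimal basis at every $\theta$ that it passes. It stops only at $\theta=0$, or at a value below which (2.1) has no optimal solution.

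(II) The primal and dual solutions of a fixed basis are affine in $\theta$, and the basis is optimal on an interval of values of $\theta$.

Lustig's correspondence holds iteration by iteration, so under his nondegeneracy assumption our lower bounds apply to Lemke's algorithm as well.

The *first critical value* $\theta_0$ is the largest $\theta$ at which a component of $(\beta,\gamma)$ vanishes. The model is as follows.

(M1) The components of $b$ and $c$ are independent standard normal variables.

(M2) The covering vector may be random and may depend on $(b,c)$. With probability one, if $\theta_0>0$, exactly one component of $(\beta,\gamma)$ vanishes there. We call its row or column the *blocker*.

(M3) $a_{ij}=\sigma_{ij}g_{ij}$, where the $\sigma_{ij}>0$ are constants and the $g_{ij}$ are independent standard normal variables, independent of $(b,c,f,d)$.

Condition (M2) covers the vector of ones, the vector $(1,\epsilon,\epsilon^2,\dots)$ for any fixed $\epsilon>0$, and positive vectors drawn independently of the data. It also covers the rule that adds $\theta$ only to the initially infeasible rows and columns. For every matrix $\Sigma=(\sigma_{ij})$, the law of $(A,b,c)$ is sign-invariant and has a density.

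For $R\ge2$, call $(b,c,f,d)$ *$R$-regular* if there is an interval of nonnegative values of $\theta$, with upper end $\theta_0$, on which the blocker's component falls from $0$ to $-1/R$ while all other components of $(\beta,\gamma)$ stay in $[1/R,R]$. Data with $\theta_0>0$ and a single blocker are $R$-regular for all large $R$. Hence

$$\lim_{R\to\infty}\Pr\{R\text{-regular}\}=1-2^{-(m+n)}. \tag{2.3}$$

Just below $\theta_0$, all components of $(\beta,\gamma)$ but one are positive, whatever the signs in $A$. We exploit this by providing many candidate rows and columns for each task. Those with unhelpful signs simply stay inactive.

## 3. Proof of the Lower Bound

Fix $R\ge2$, an integer $k\ge1$, and an even integer $h\ge16$. Put

$$Q=8R^6,\qquad \Omega=Q^{3h},\qquad \Gamma=8R^4\Omega,\qquad P=k(h+1),\qquad N=h(P+1),$$

and assume $2N<\nu$.

We use *units* $p=0,1,\dots,P$. Unit $p$ has one row and $h$ columns $(p,1),\dots,(p,h)$. The multiples of $h+1$ are the *main units*. Between consecutive main units $a$ and $a'=a+h+1$ lie the *ladder units* $a+1,\dots,a+h$. These, with $a'$, form a *layer*, and there are $k$ layers.

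Define weights by $\omega_{pp}=1$ and, in each layer,

$$\omega_{a+i,\,a}=Q^{2(h-i)+2},\qquad \omega_{a',\,a+i}=Q^{3i}\qquad(i=1,\dots,h). \tag{3.1}$$

All other weights are zero, so every weight is at most $\Omega$. Put $w_{pl}=\Gamma^{\,l-hp}$.

Take the matrix whose entry in row $p'$ and column $(p,l)$ is $\omega_{p'p}/w_{pl}$. Repeat its row $0$ until it has $r$ rows, and call the result $B_r$. Let

$$\Sigma_0=\begin{pmatrix}B_{m-N}&0\\0&B_{n-N}^T\end{pmatrix}. \tag{3.2}$$

The copies of row $0$ are called *drivers*. They are rows in the first block and columns in the second. Fewer than $2N$ rows and fewer than $2N$ columns are not drivers. The zeros of $\Sigma_0$ will be removed in Lemma 3.3.

In Lemmas 3.1–3.3 the data are deterministic. We assume that they are $R$-regular, that $1/R\le|g_{ij}|\le R$ for all $i,j$, and that the blocker is a driver. If the blocker is a column, every argument below applies to (2.2) and the second block. We may therefore suppose that it is a row, and we regard it as the row of unit $0$.

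Write $\beta_0=-\xi$. We consider only the interval of $\theta$ on which

$$0\le\xi\le R/Q. \tag{3.3}$$

On this interval all other components of $(\beta,\gamma)$ lie in $[1/R,R]$. After the substitution $x_{pl}=w_{pl}z_{pl}$, the variable $z_{pl}$ has cost $w_{pl}\gamma_{pl}$, and the row of unit $p'$ reads

$$\sum_{p\le p'}\ \sum_{l=1}^h\omega_{p'p}\,g_{p',(p,l)}\,z_{pl}+\beta_{p'}\ \ge0. \tag{3.4}$$

Call the signs of the $g_{ij}$ *favorable* if they satisfy the following two conditions.

(F1) For each unit $p$, some $g_{p,(p,l)}$ is positive. Let $l(p)$ be the least such $l$. We call $(p,l(p))$ the *selected* column and abbreviate $g_{p',(p,l(p))}$ to $g_{p'p}$.

(F2) Each layer has a raising ladder unit followed later by a lowering one. Here $a+i$ is *raising* if $g_{a+i,a}<0$ and $g_{a',a+i}<0$. It is *lowering* if $g_{a+i,a}<0$ and $g_{a',a+i}>0$.

Assume that the signs are favorable. Define successively

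$$z_p=\frac1{g_{pp}}\max\Big\{0,\ -\beta_p-\sum_{p'<p}\omega_{pp'}g_{pp'}z_{p'}\Big\},\qquad p=0,\dots,P. \tag{3.5}$$

Thus each unit uses its selected column just enough to satisfy its own row.

**Lemma 3.1.** *For $\Sigma=\Sigma_0$ and $\theta$ in the interval (3.3), program (2.1) has a unique optimal solution. In it $z_{p,l(p)}=z_p$ for each $p$, and all other components of $x$ are zero.*

**Proof.** The second block has positive costs and is feasible at zero, so zero is its only optimal solution. In the first block the proposed point satisfies (3.4) by construction. Since $z_0\le R^2/Q$, every other driver row has slack at least $1/R-R^3/Q>0$. We give those rows multiplier zero.

We construct multipliers $\lambda_p$ for the rows (3.4), in the order $p=P,\dots,0$, so that

$$0\le\lambda_p\le2R^2w_{p,l(p)}. \tag{3.6}$$

Suppose this has been done for all $p'>p$. Put

$$C_{pl}=w_{pl}\gamma_{pl}-\sum_{p'>p}\omega_{p'p}\,g_{p',(p,l)}\,\lambda_{p'}.$$

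By (3.6), the sum has absolute value at most

$$2R^3\Omega\sum_{p'>p}\Gamma^{h-hp'}\le4R^3\Omega\,\Gamma^{-hp}=\frac{w_{p1}}{2R}.$$

Therefore $w_{pl}/(2R)\le C_{pl}\le2Rw_{pl}$. The reduced cost of $z_{pl}$ will be $C_{pl}-g_{p,(p,l)}\lambda_p$.

If $z_p=0$, take $\lambda_p=0$. All $h$ reduced costs are then positive.

If $z_p>0$, take $\lambda_p=C_{p,l(p)}/g_{pp}$. This is positive, satisfies (3.6), and gives the selected column reduced cost zero. For $l<l(p)$ the reduced cost is positive because $g_{p,(p,l)}<0$. For $l>l(p)$ it is at least

$$w_{p,l(p)}\big(\Gamma/(2R)-2R^3\big)>0.$$

Complementary slackness holds, so the proposed point is optimal. Moreover, any optimal solution uses only the selected columns of the units with $z_p>0$, and satisfies the rows of those units with equality. This is a nonsingular triangular system, so the solution is unique. ∎

Each $z_p$ is a continuous function of $\theta$. A *sweep* of a main unit $a$ is an interval of $\theta$ with $z_a=0$ at one end and $z_a\ge1/Q$ at the other.

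**Lemma 3.2.** *The interval (3.3) contains $2^k$ intervals with disjoint interiors, each having $z_P=0$ at one end and $z_P\ge1$ at the other.*

**Proof.** Consider the layer between the main units $a$ and $a'$. If $z_a=0$, all its ladder variables vanish, and so $z_{a'}=0$.

Put $\zeta_i=Q^{-2(h-i)-1}$, so that $0<\zeta_1<\dots<\zeta_h=1/Q$. Suppose that $z_a=\zeta_i$, where $a+i$ is raising or lowering. By (3.1), $\omega_{a+j,a}z_a=Q^{2(i-j)+1}$. Hence (3.5) gives

$$z_{a+j}=0\quad(j>i),\qquad z_{a+i}\ge\frac{Q/R-R}{R}\ge\frac Q{2R^2},\qquad z_{a+j}\le R^2Q^{2(i-j)+1}\quad(j<i).$$

In the row of $a'$, the term coming from $a+i$ has absolute value at least

$$\frac{Q^{3i+1}}{2R^3}=4R^3Q^{3i}.$$

The terms coming from the other ladder units have total absolute value at most

$$R^3\sum_{j<i}Q^{2i+j+1}\le2R^3Q^{3i}.$$

So the sum of the ladder terms has the sign of $g_{a',a+i}$ and absolute value at least $2R^3$. If $a+i$ is lowering, then $z_{a'}=0$. If it is raising, then $z_{a'}\ge(2R^3-R)/R\ge1$.

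By (F2), choose $i<i'$ with $a+i$ raising and $a+i'$ lowering. Traverse a sweep of $a$ from its zero end. By continuity, $z_a$ takes the values $0,\zeta_i,\zeta_{i'}$ in this order. At these three points $z_{a'}$ is zero, at least one, and zero. Each sweep of $a$ therefore contains two sweeps of $a'$ with disjoint interiors, both reaching height at least one.

The whole interval (3.3) is a sweep of unit $0$, because $z_0=\xi/g_{00}$. Induction over the $k$ layers finishes the proof. ∎

**Lemma 3.3.** *Let $\Sigma$ be obtained by replacing the zeros of $\Sigma_0$ by a sufficiently small $\sigma>0$, depending only on $m,n,k,h,R$. For all data satisfying the assumptions above, with favorable signs, the self-dual algorithm makes at least $2^{k-1}$ pivots.*

**Proof.** Let $Z(x)=\sum_lx_{Pl}/w_{Pl}$. We claim that for small $\sigma$, throughout (3.3), program (2.1) has an optimal solution and every optimal solution satisfies

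$$|Z(x)-z_P|<1/2. \tag{3.7}$$

Suppose the claim fails along a sequence $\sigma\to0$. The permitted values of $(g,\beta,\gamma)$ form a compact set. We may therefore assume that the blocker and the signs are constant along the sequence and that $(g,\beta,\gamma)$ converges.

The limiting program has a point $x^\circ\ge0$ satisfying every row strictly. To obtain it, apply (3.5) with each $\beta_p$ slightly decreased. This point is feasible for all late programs in the sequence. Since all costs lie in $[1/R,R]$, these programs have optimal solutions, and those solutions are uniformly bounded.

Any limit point of these solutions is feasible for the limiting program. If $x$ is any feasible point of the limiting program and $0<\eta<1$, then $(1-\eta)x+\eta x^\circ$ is feasible for all late programs. Comparing costs and letting $\eta\to0$ shows that the limit point is optimal. It is therefore the solution of Lemma 3.1. Since $z_P$ is continuous in the data, (3.7) holds for all late programs, a contradiction.

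By Lemma 3.2 and (3.7), there are $2^k+1$ values of $\theta\ge0$ along which $Z(x)-1/2$ alternates in sign, whichever optimal solutions $x$ are chosen. By (I), the algorithm holds an optimal basis at each of them. An affine function changes sign at most once, so by (II) no basis serves more than two of them. The algorithm thus visits at least $2^{k-1}+1$ bases. ∎

**Lemma 3.4.** *Fix the blocker, a driver. If the signs of the $g_{ij}$ are independent and fair, they are favorable with probability at least*

$$\pi(k,h)=(1-2^{-h})^{P+1}\big(1-2(3/4)^{h/2}\big)^k.$$

**Proof.** First expose the signs of the $g_{p,(p,l)}$. Condition (F1) holds with probability $(1-2^{-h})^{P+1}$, and it determines the selected columns.

The signs that appear in (F2) have not yet been exposed, and different ladder units use different entries. So each ladder unit is raising with probability $1/4$ and lowering with probability $1/4$, independently of the others. A layer can fail (F2) only if its first $h/2$ ladder units include no raising unit or its last $h/2$ include no lowering unit. This has probability at most $2(3/4)^{h/2}$. ∎

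We can now return to random data.

**Theorem 1.** *Let the law of $(b,c,f,d)$ satisfy (M1) and (M2), and let $\nu=\min(m,n)$ exceed an absolute constant. For each statement below there is a positive matrix $\Sigma$ such that, under (M3), the number $\ell$ of pivots of the self-dual algorithm satisfies that statement.*

*(a) $E\,\ell\ge2^{\nu/2000}$.*

*(b) $\ell\ge2^{\nu/(\log_2\nu)^3}$ with probability $1-O(1/\log\nu)$.*

*(c) If $m=n$, then conditionally on (1.1) having an optimal solution, $\ell\ge2^{n^{1/3}}$ with probability $1-O(n^{-1/6}\log^2n)$.*

**Proof.** By (2.3), we can choose $R$ so that, with probability at least $1-\nu^{-2}$, the data are $R$-regular and all $|g_{ij}|$ lie in $[1/R,R]$.

Take $\Sigma$ from Lemma 3.3. Permute it so that the rows and columns that are not drivers occupy the positions least likely to be the blocker. The blocker then falls in one of these positions with probability at most $2N/\nu$.

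The signs of the $g_{ij}$ are independent of their magnitudes and of $(b,c,f,d)$. Lemmas 3.3 and 3.4 therefore give

$$\Pr\{\ell\ge2^{k-1}\}\ \ge\ \Big(1-\frac1{\nu^2}-\frac{2N}\nu\Big)\,\pi(k,h). \tag{3.8}$$

For (a), take $h=16$ and $k=\lfloor\nu/1152\rfloor$. Then $N\le288k\le\nu/4$, so the first factor in (3.8) is at least $1/4$. Also $\pi(k,16)\ge\frac12(0.799)^k$. Hence $E\,\ell\ge(1.598)^k/16$. Since $(\log_21.598)/1152>1/2000$, statement (a) follows.

For (b) and (c), take $h=2\lceil5\log_2\nu\rceil$. Then $(3/4)^{h/2}\le\nu^{-2}$ and $2^{-h}\le\nu^{-10}$, so the right side of (3.8) is $1-O(kh^2/\nu)$. The choice $k=\lceil\nu/(\log_2\nu)^3\rceil+1$ gives (b).

For (c), take $k=\lceil n^{1/3}\rceil+1$. The unconditional probability of failure is then $O(n^{-2/3}\log^2n)$. It remains to recall the standard count of solvable sign patterns.

With probability one, (1.1) has $\binom{2n}n$ bases and no basic primal or dual variable is zero. Negating row $i$ changes the signs of $u_i$ and $y_i$ only. Negating column $j$ changes the signs of $x_j$ and $v_j$ only. Thus each basis is optimal for exactly one of the $4^n$ sign patterns, and by nondegeneracy no pattern has two optimal bases. An optimal solution therefore exists with probability

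$$\binom{2n}n4^{-n}\ge\frac1{2\sqrt n}.$$

Dividing the failure probability by this number gives (c). ∎

Inequality (3.8) also holds if the rows and columns of $A$ are permuted uniformly at random. The three statements therefore hold as well for a law of $A$ that has a density and is invariant under both permutations and sign changes. The symmetries of Smale's analysis and those of the lexicographic analyses, even taken together, do not imply a polynomial bound.

## 4. Covering Vectors That Depend on the Matrix

Call (1.1) *fully nondegenerate* if no basic variable is zero in any primal or dual basic solution, feasible or not. For such programs with an optimal solution, Fukuda, Lüthi and Namiki (1997) showed that a short sequence of admissible pivots reaches the optimum. Forsgren and Wang (2019) showed that the optimum can be reached through a nested sequence of square subprograms. We show that a suitable covering vector makes Dantzig's algorithm follow such a sequence. By contrast, when only the objective is parametrized, every choice of the auxiliary objective can give an exponentially long path (Black, 2024).

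Call a pair $(I,J)$ of row and column sets *positive* if $A_{IJ}$ is square and nonsingular, $A_{IJ}^{-1}b_I>0$, and $A_{IJ}^{-T}c_J>0$. The empty pair counts as positive. The next lemma is the nondegenerate case of Forsgren and Wang's reduction. We include a proof for completeness.

**Lemma 4.1.** *In a fully nondegenerate program, every nonempty positive pair $(I,J)$ has $i\in I$ and $j\in J$ such that $(I\setminus\{i\},J\setminus\{j\})$ is positive.*

**Proof.** Let $G=A_{IJ}^{-1}$, $x=Gb_I$ and $y=G^Tc_J$. Choose $(j,i)$ to maximize $|G_{ji}|/(x_jy_i)$. Since $G_{ji}\ne0$, deleting row $i$ and column $j$ leaves a nonsingular matrix. Its primal and dual solutions, padded with a zero, are

$$x'=x-\frac{x_j}{G_{ji}}\,G_{\cdot i},\qquad y'=y-\frac{y_i}{G_{ji}}\,G_{j\cdot}^T. \tag{4.1}$$

Both are nonnegative by the choice of $(j,i)$. Their basic components are nonzero by assumption. ∎

**Theorem 2.** *Let (1.1) be fully nondegenerate and have an optimal solution, with $r\le\min(m,n)$ positive components of $x$. There are $f>0$ and $d>0$ for which the self-dual algorithm makes exactly $r$ pivots. No sequence of pivots from the slack basis to the optimal basis is shorter.*

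**Proof.** The last statement holds because a pivot brings in only one variable.

By Lemma 4.1, we may renumber so that $(\{1,\dots,t\},\{1,\dots,t\})$ is positive for $t=0,\dots,r$ and is the optimal pair for $t=r$. Call the corresponding basis *basis $t$*, and let $x^t,y^t$ be its solutions at $\theta=0$.

For $t\ge1$, let $G$ be the inverse of the leading $t\times t$ submatrix. By (4.1), basis $t-1$ has, at $\theta=0$,

$$u_t=-x^t_t/G_{tt},\qquad v_t=y^t_t/G_{tt}. \tag{4.2}$$

Exactly one of these is negative. Let $L$ be large. If $u_t<0$, put $f_t=L^{2t}$ and $d_t=L^{2t-1}$. Otherwise exchange these two values. Give all components with index above $r$ the value $L^{2r+1}$.

Consider a step with $u_t=-\alpha<0$; the other case is its dual. Under basis $t-1$,

$$u_t(\theta)=-\alpha+\theta L^{2t}(1+o(1))\qquad(L\to\infty).$$

This vanishes at a value $\tau_t\sim\alpha L^{-2t}$. In particular, $\tau_1>\dots>\tau_r>0$ for large $L$.

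At $\theta=\tau_t$, the shifts $\theta f_i$ for $i<t$ and $\theta d_j$ for $j\le t$ tend to zero, while all shifts with index above $t$ tend to infinity. The primal solutions of bases $t-1$ and $t$ coincide there and tend to $x^{t-1}$. Their dual solutions tend to $y^{t-1}$ and $y^t$. Under basis $t-1$, the variable $v_t$ tends to the positive value in (4.2).

Hence, for large $L$, all basic primal and dual variables of both bases are positive at $\tau_t$, except that $u_t=0$ in basis $t-1$ and $x_t=0$ in basis $t$.

Put $\tau_0=\infty$ and $\tau_{r+1}=0$. The basic variables of basis $0$ increase with $\theta$, and those of basis $r$ are positive at $\theta=0$. By (II), basis $t$ has all basic variables positive on $(\tau_{t+1},\tau_t)$.

At $\tau_t$, then, only $u_t$ blocks. The dual ratio test follows the edge on which $y_t$ increases. The dual solution of basis $t$ lies on this edge, and $v_t$ is the only basic variable that has reached zero there. So one pivot leads to basis $t$, and the algorithm visits exactly the bases $0,1,\dots,r$. ∎

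For $r\ge1$, Lustig's theorem shows that Lemke's algorithm then takes $2r+1$ pivots. The construction uses the optimal basis, so it is an existence result and not a method for solving (1.1). It applies, with probability one, to the solvable programs of Theorem 1(c).

## 5. An Example

The following program shows one layer with favorable signs. We keep only the selected columns, one raising unit and one lowering unit, and we use smaller constants than the proof does.

$$\begin{aligned}
\text{minimize}\quad&10^4x_1+100x_2+100x_3+x_4\\
\text{subject to}\quad&x_1\ge4\\
&-x_1+x_2\ge-1\\
&-\tfrac12x_1+x_3\ge-1\\
&-8x_2+32x_3+x_4\ge-1\\
&x\ge0
\end{aligned}$$

Take $f=(1,0,0,0)$ and $d=0$. The main variables are $x_1$ and $x_4$. The raising variable is $x_2$ and the lowering variable is $x_3$. For $0\le\theta\le4$ the optimal solution is

$$x_1=4-\theta,\quad x_2=\max\{0,x_1-1\},\quad x_3=\max\{0,\tfrac12x_1-1\},\quad x_4=\max\{0,8x_2-32x_3-1\}.$$

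The algorithm makes the following pivots and ends at $x=(4,3,1,0)$.

| Pivot | $\theta$ | Enters | Leaves | $x_1$ | $x_4$ |
|---|---|---|---|---|---|
| 1 | 4 | $x_1$ | $u_1$ | 0 | 0 |
| 2 | 3 | $x_2$ | $u_2$ | 1 | 0 |
| 3 | 23/8 | $x_4$ | $u_4$ | 9/8 | 0 |
| 4 | 2 | $x_3$ | $u_3$ | 2 | 7 |
| 5 | 9/8 | $u_4$ | $x_4$ | 23/8 | 0 |

While $x_1$ rises once, $x_4$ rises and falls. A second layer with correspondingly smaller costs, fed by $x_4$ in place of $x_1$, passes through its four pivots twice, once in each direction. With $k$ layers the count is $1+4(2^k-1)$.
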